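# The Sample Complexity of Exploiting Monotonicity in Markov Decision Problems with Partially Ordered States

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many samples are needed to learn a monotone Markov decision problem from its own trajectories. The costs and transition probabilities are monotone with respect to an arbitrary partial order on a finite or countable state space. The decision-maker can only operate the system and restart it from an unknown initial distribution. We give a model-free, polynomial-time algorithm that finds an $\epsilon$-optimal policy with $\tilde O(Aw/\epsilon^3)$ samples, times a polynomial in the horizon, where $A$ is the number of actions and $w$ is the width of the order. The number of states does not appear, even logarithmically. More generally, for every partial order, the minimax number of samples is $A\,w_{\lceil 1/\epsilon\rceil}/\epsilon^2$, where $w_r$ is the largest size of a union of $r$ antichains. This holds up to horizon factors, logarithms and an arbitrarily small power of $1/\epsilon$. The common initial distribution is essential. On a $d$-dimensional grid with $n$ states, the cost of learning rises from about $n^{1-1/d}$ to at least about $n^{1-1/d^2}$ when the start states change over time.

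Keywords: Markov decision processes; Q-learning; monotonicity; exploration; sample complexity.

## 1 Introduction

The Q-learning algorithm of Watkins and Dayan (1992) solves a Markov decision problem from sampled transitions, but it learns each state separately. Many queueing, replacement and inventory problems come with an order on the states under which the value function is known to be monotone. Kunnumkal and Topaloglu (2008) use this knowledge by projecting the iterates of Q-learning onto the monotone functions. They prove convergence for totally ordered states and observe large gains in experiments, especially when there are many states. They close by asking how to impose several monotonicity properties at once, as their two-product batch service problem calls for.

Two basic questions lie behind that work. The first is how many samples monotonicity can save, and which feature of the order determines the saving. The second is whether the saving survives when the data come from operating the system. Their proof assumes that every state-action pair is sampled with probability bounded away from zero, whereas a decision-maker who operates the system has to find the relevant states. We answer both questions under the standard sufficient conditions for monotonicity, namely monotone costs and stochastically monotone transitions.

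Earlier work on monotone value functions includes Papadaki and Powell (2003) on multiproduct batch dispatch and Mousavi and Glynn (2013) on shape-constrained value estimation. Jiang and Powell (2015) allow partial orders and prove asymptotic convergence. These papers do not bound the number of samples needed for exploration. Bounds for unstructured problems, such as those of Jin, Allen-Zhu, Bubeck and Jordan (2018), are linear in the number of states.

The general theory of exploration replaces the number of states by covering numbers together with an eluder-type dimension or a coverability coefficient (Russo and Van Roy 2013, Jin, Liu and Miryoosefi 2021, Xie, Foster, Bai, Jiang and Kakade 2023). Monotonicity does not control these quantities. On a chain of $n$ states, the increasing indicator functions have eluder dimension $n$ and are at distance one from each other in the maximum norm. Under the monotone dynamics $i\mapsto 2i+u$ with $u\in\{0,1\}$, each of $2^t$ states can be reached with certainty at time $t$. The underlying difficulty is that a lower bound on the cost of a state says nothing about the states below it. An optimistic algorithm that meets the states in decreasing order may therefore be surprised by every one of them.

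We overcome this difficulty by replacing the minimum in the optimality equation with a soft minimum. Any revision of the lower bounds on the states that the current policy visits then raises the lower bound at the initial distribution by a definite amount. That bound cannot rise indefinitely, so the number of surprises is limited whatever the state space. To obtain the right dependence on $\epsilon$, we hand the states where a surprise occurred to a recursive call with coarser accuracy.

Several ingredients come from earlier research. The closest algorithm is the optimistic natural policy gradient method of Liu, Weisz, György, Jin and Szepesvári (2023), which also explores with Boltzmann policies and fresh on-policy data. It needs optimistic estimates of the values of intermediate policies, and these values need not be monotone. Moulin and Neu (2023) combine optimism with regularized value iteration, and Geist, Scherrer and Pietquin (2019) develop the regularized operators. Entropy regularization is used to force progress at every iteration in boosting by Warmuth, Glocer and Vishwanathan (2008). Certifying a policy by upper and lower bounds appears in Dann, Li, Wei and Brunskill (2019). Our regression step adapts the confidence bands of Yang and Barber (2019) to order intervals as in Deng and Zhang (2020), and we claim no novelty for it.

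Our contributions are threefold. 1) We give an algorithm whose sample complexity is linear in the width of the order, polynomial in the horizon and independent of the number of states. To our knowledge, no such bound was known even for totally ordered states. 2) We prove a lower bound for every partial order, which identifies the sizes of unions of antichains as the governing quantity. 3) We show that no algorithm can be linear in the width when the start states change over time.

Section 2 gives the algorithm and the main theorem. Section 3 analyzes the algorithm under an assumption on its regression step, and Section 4 verifies that assumption. Section 5 contains the lower bounds and the application to batch service.

## 2 Description of the Algorithm

The set of states $\mathcal S$ is finite or countable and carries a partial order $\preceq$. There are $A\ge 2$ actions. Using action $u$ in state $i$ produces a random cost $g$ with mean $c(i,u)$, and a next state that equals $j$ with probability $p_{ij}(u)$. The cost and the next state may be dependent. The discount factor is $\lambda\in[0,1)$ and we write $H=1/(1-\lambda)$. We scale the costs to lie in $[0,1-\lambda]$, so that the discounted cost $J^\pi$ of any policy $\pi$ and the optimal cost $J^*$ lie in $[0,1]$.

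A function $f$ is increasing if $f(i)\le f(j)$ whenever $i\preceq j$. We assume the following.

(A.1) For every $u$, the function $c(\cdot,u)$ is increasing.

(A.2) For every $u$ and every bounded increasing $f$, the function $i\mapsto\sum_j p_{ij}(u)f(j)$ is increasing.

For a finite chain, these are the hypotheses of Lemma 1 in Kunnumkal and Topaloglu (2008).

The decision-maker can compare observed states, but knows neither the costs nor the transition probabilities. A *sample* is either one period of operation from the current state or a restart from a fixed unknown distribution $\mu$. We write $\nu[f]$ for the mean of $f$ under a distribution $\nu$. An algorithm *has accuracy $\epsilon$* if the stationary policy $\pi$ that it returns satisfies $\mathbb E\,\mu[J^\pi-J^*]\le\epsilon$ for every $\mu$ and every problem satisfying (A.1)-(A.2).

An antichain is a set of pairwise incomparable states. Let $w_r$ be the largest size of a union of $r$ antichains. The width is $w=w_1$, and clearly $w_{kr}\le k\,w_r$. We take these numbers, or upper bounds used in their place, as known.

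**Theorem 1** *Assume that $w<\infty$ and let $\epsilon\in(0,1)$. With suitable parameters, the algorithm below has accuracy $\epsilon$ and uses at most*

$$\tilde O\big(H^{29}\,A\,w/\epsilon^{3}\big)\tag{1}$$

*samples. For every fixed integer $D\ge1$, another choice of parameters gives accuracy $\epsilon$ with at most*

$$\tilde O\big(H^{4D+9}\,\epsilon^{-4/D}\,A\,w_{\lceil1/\epsilon\rceil}/\epsilon^{2}\big)\tag{2}$$

*samples. The number of arithmetic operations and state comparisons is polynomial in these bounds.*

Here $\tilde O$ hides constants and powers of $\log(2AHw/\epsilon)$, which in (2) depend on $D$.

Let $\mathcal M$ be the set of functions $Q(i,u)$ with values in $[0,1]$ that are increasing in $i$. For a temperature $\tau>0$, we define the soft minimum and the Boltzmann policy by

$$V_\tau Q(i)=-\tau\log\Big(\frac1A\sum_u e^{-Q(i,u)/\tau}\Big),\qquad \pi_Q(u\,|\,i)=\frac1A\,e^{[V_\tau Q(i)-Q(i,u)]/\tau}.\tag{3}$$

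We set $V_0Q(i)=\min_uQ(i,u)$ and, for $\tau\ge0$,

$$\Gamma_\tau Q(i,u)=c(i,u)+\lambda\sum_jp_{ij}(u)\,V_\tau Q(j).$$

The algorithm has one free parameter $\rho>1$. We let $\epsilon_s=\rho^s\epsilon$ and let $D$ be the least integer with $\epsilon_D\ge1$. The other parameters are

$$M=\lceil H\log(8/\epsilon)\rceil,\qquad R=\lceil8\rho H\rceil,\qquad \Lambda=8\rho MH\log A,\qquad K=\lceil(1+\Lambda)\log(8/\epsilon)\rceil,$$

$$\tau_s=\frac{\epsilon_s}{8H\log A},\qquad \beta_s=\frac{\epsilon_s}{8H(\Lambda+2)},\qquad \delta=\frac{\beta_0}{3(KM)^D}.$$

We also use a regression routine that turns $N_s$ noisy observations of a function in $\mathcal M$ into a lower band $F^-\in\mathcal M$ and an upper band $F^+\in\mathcal M$. Section 4 specifies the routine and $N_s$.

Figure 1 describes the main procedure, where $\vee$ and $\wedge$ denote the pointwise maximum and minimum. The algorithm computes $(L,U)=\mathrm{Bracket}(0,\mu)$ and returns a policy that minimizes $U(i,\cdot)$ in each state $i$.

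---

1) If $s=D$, return the constant functions $(0,1)$. Otherwise, set $L=0$, $U=1$ and $\tau=\tau_s$.

2) Carry out $K$ rounds, each consisting of Steps 3 and 4. Then go to Step 5.

3) Set $L^\circ=L$ and $\pi=\pi_{L^\circ}$. Let $\nu_t$ be the distribution of the state after following $\pi$ for $t$ periods from $\nu$.

4) For $t=M-1,\dots,0$, do the following.

&emsp;a) Draw $N_s$ independent transitions $(i,u,g,j)$ with $i\sim\nu_t$ and $u\sim\pi(\cdot\,|\,i)$. Compute $F^-$ from the responses $g+\lambda V_\tau L(j)$, and $F^+$ from the responses $g+\lambda V_\tau U(j)$. Replace $(L,U)$ by $(L\vee F^-,\,U\wedge F^+)$.

&emsp;b) Let $\psi_t(i)=1-e^{-[V_\tau L(i)-V_\tau L^\circ(i)]/\tau}$. Define $\nu'_t$ by the following sampler. Draw $i\sim\nu_t$ and accept it with probability $\psi_t(i)$. Repeat until a draw is accepted or $R$ draws have been made, and output the last draw.

&emsp;c) Compute $(L'',U'')=\mathrm{Bracket}(s+1,\nu'_t)$. Replace $(L,U)$ by $(L\vee L'',\,U\wedge U'')$.

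5) Return $\big((L-\epsilon_s/8)\vee0,\ U\big)$.

Figure 1: The procedure $\mathrm{Bracket}(s,\nu)$.

---

No simulator is needed. A draw from $\mu$ leaves the system in the drawn state. If this is true of $\nu$, then it is true of $\nu_t$. It is also true of $\nu_t'$, because the sampler in Step 4b outputs its last draw. Every sample is therefore obtained by restarting and operating the system.

## 3 Convergence Analysis

In this section, we assume the following about the regression routine.

(A.3) Let $s<D$ and $f\in\mathcal M$, and let $\xi$ be any distribution on state-action pairs. Given $N_s$ independent copies of $(i,u,Y)$ with $(i,u)\sim\xi$, $Y\in[0,1]$ and $\mathbb E\{Y\,|\,i,u\}=f(i,u)$, the bands satisfy

$$\mathbb P\{F^-\le f\le F^+\text{ everywhere}\}\ge1-\delta,\qquad \mathbb E\,\xi[(f-F^-)^+]\le\beta_s,\qquad \mathbb E\,\xi[(F^+-f)^+]\le\beta_s.$$

Thus the bands must be valid everywhere, but need to be tight only under the distribution that generated the data.

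We use some standard properties of (3). The value $V_\tau Q(i)$ is increasing and concave in the vector $Q(i,\cdot)$, with gradient $\pi_Q(\cdot\,|\,i)$. It commutes with adding constants, increases with $\tau$ and satisfies

$$V_0Q\le V_\tau Q\le V_0Q+\tau\log A.\tag{4}$$

Hence $\Gamma_\tau$ is an order-preserving contraction in the maximum norm. By (A.1)-(A.2), it maps $\mathcal M$ into $\mathcal M$.

We call $(L,U)\in\mathcal M^2$ a *$\tau$-bracket* if $L\le\Gamma_\tau L$ and $U\ge\Gamma_\tau U$. Iterating $\Gamma_\tau$ shows that its fixed point lies between $L$ and $U$. If $(L,U)$ and $(L'',U'')$ are $\tau$-brackets, then so is $(L\vee L'',U\wedge U'')$.

It is convenient to analyze a *corrected* algorithm, which in Step 4a replaces $F^-$ by $F^-\wedge\Gamma_\tau L$ and $F^+$ by $F^+\vee\Gamma_\tau U$. This is only a device for the proof, since the two algorithms coincide as long as all bands are valid. Lemmas 2-4 and Proposition 5 concern the corrected algorithm.

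**Lemma 2** *Throughout a call at level $s<D$, the pair $(L,U)$ is a $\tau_s$-bracket. The output of a call at level $s\le D$ is a $\tau$-bracket for every $\tau\in[0,\tau_s]$.*

**Proof** We use downward induction on $s$. The pair $(0,1)$ is a bracket at every temperature, which covers $s=D$ and the initialization.

Write $\Gamma=\Gamma_{\tau_s}$. The function $L'$ produced by Step 4a satisfies $L\le L'\le\Gamma L\le\Gamma L'$, and the symmetric inequalities hold for the upper function. Step 4c preserves the bracket property by the induction hypothesis.

It remains to consider the output. Let $\theta=\epsilon_s/8=H\tau_s\log A$. By (4),

$$L-\theta\le\Gamma_0L+\tau_s\log A-\theta=\Gamma_0(L-\theta)\le\Gamma_0\big((L-\theta)\vee0\big).$$

The right side is nonnegative, so $\hat L=(L-\theta)\vee0$ satisfies $\hat L\le\Gamma_0\hat L$. Together with $U\ge\Gamma_{\tau_s}U$ and the fact that $\Gamma_\tau$ increases with $\tau$, this proves the claim. □

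We now fix one round of a call $\mathrm{Bracket}(s,\nu)$ with $s<D$, and drop the subscripts from $\tau_s$, $\beta_s$, $V_{\tau_s}$ and $\Gamma_{\tau_s}$. Let $(L_M,U_M)$ be the pair at the start of the round, so that $L_M=L^\circ$. Let $(L'_t,U'_t)$ and $(L_t,U_t)$ be the pairs after Steps 4a and 4c at stage $t$. We define

$$G_t=VU_t-VL_t\ge0,\qquad \xi_t(i,u)=\nu_t(i)\,\pi(u\,|\,i),\qquad q_t=\mathbb E\,\nu_t[\psi_t].$$

The regression errors $e_t^-=\Gamma L_{t+1}-L_t'$ and $e_t^+=U_t'-\Gamma U_{t+1}$ are nonnegative. Applying (A.3) conditionally on everything before stage $t$ gives

$$\mathbb E\,\xi_t[e_t^-]\le\beta,\qquad \mathbb E\,\xi_t[e_t^+]\le\beta.\tag{5}$$

The number $q_t$ measures the surprise at time $t$. The next lemma shows that any surprise reduces the gap at the initial distribution.

**Lemma 3** *For all $t<M$, we have $\lambda^tq_t\le\big(\mathbb E\,\nu[G_M-G_0]+H\beta\big)/\tau$.*

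**Proof** Let $\phi(x)=1-e^{-x/\tau}$. On $[0,\infty)$, this function is increasing, concave and $(1/\tau)$-Lipschitz, and $\phi(0)=0$. From (3), we have the identity

$$\psi_t(i)=\sum_u\pi(u\,|\,i)\,\phi\big(L_t'(i,u)-L^\circ(i,u)\big).\tag{6}$$

Let $t\le M-2$. Since $L^\circ\le\Gamma L^\circ$ and $L_{t+1}\ge L'_{t+1}\ge L^\circ$, we have

$$[L_t'-L^\circ+e_t^-](i,u)=[\Gamma L_{t+1}-L^\circ](i,u)\ge\lambda\sum_jp_{ij}(u)\,[VL_{t+1}'-VL^\circ](j).$$

We apply $\phi$ to both sides. On the left, we use the Lipschitz property. On the right, we use Jensen's inequality with the remaining weight $1-\lambda$ placed at zero. This gives

$$\phi\big(L_t'(i,u)-L^\circ(i,u)\big)+e_t^-(i,u)/\tau\ \ge\ \lambda\sum_jp_{ij}(u)\,\psi_{t+1}(j).$$

Averaging under $\xi_t$ and using (5)-(6) yields $q_t+\beta/\tau\ge\lambda q_{t+1}$. Hence $\lambda^tq_t\le q_0+H\beta/\tau$ for all $t<M$. Finally, $\tau\psi_0\le VL_0'-VL^\circ\le G_M-G_0$, since $L$ only increases and $U$ only decreases. □

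Conversely, a round with little surprise ends with a small gap.

**Lemma 4** *We have $\mathbb E\,\nu[G_0]\le\lambda^M+2H\beta+\rho\,\epsilon_s\sum_{t<M}\lambda^t(q_t+1/R)$, provided that for every $\nu'$ the output of $\mathrm{Bracket}(s+1,\nu')$ satisfies $\mathbb E\,\nu'[V_{\tau_{s+1}}U''-V_0L'']\le\epsilon_{s+1}$.*

**Proof** We split $G_t=(1-\psi_t)G_t+\psi_tG_t$ and bound the two parts separately.

Since $L_t'\ge L^\circ$, (3) gives

$$(1-\psi_t(i))\,\pi_{L_t'}(u\,|\,i)=\frac1A\,e^{[VL^\circ(i)-L_t'(i,u)]/\tau}\le\pi(u\,|\,i).$$

By concavity of the soft minimum,

$$G_t(i)\le VU_t'(i)-VL_t'(i)\le\sum_u\pi_{L_t'}(u\,|\,i)\,[U_t'-L_t'](i,u).$$

Combining these inequalities and using $U'_t\ge L'_t$, we obtain

$$\nu_t[(1-\psi_t)G_t]\le\xi_t[U_t'-L_t']=\lambda\,\nu_{t+1}[G_{t+1}]+\xi_t[e_t^-+e_t^+].\tag{7}$$

For the second part, let $a=\nu_t[\psi_t]$. If $a>0$, the sampler in Step 4b ends by accepting state $i$ with probability $\nu_t(i)\psi_t(i)[1-(1-a)^R]/a$. Since $(1-a)^R\le1/(1+Ra)$, it follows that

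$$\nu_t(i)\,\psi_t(i)\le(a+1/R)\,\nu_t'(i).$$

This also holds when $a=0$. Step 4c ensures that $G_t\le V_{\tau_{s+1}}U''-V_0L''$. Conditioning on the history before the recursive call, we therefore have

$$\mathbb E\,\nu_t[\psi_tG_t]\le(q_t+1/R)\,\rho\,\epsilon_s.\tag{8}$$

By (5), (7) and (8),

$$\mathbb E\,\nu_t[G_t]\le\lambda\,\mathbb E\,\nu_{t+1}[G_{t+1}]+2\beta+\rho\,\epsilon_s(q_t+1/R).$$

Iterating this inequality and using $G_M\le1$ completes the proof. □

**Proposition 5** *Assume that (A.1)-(A.3) hold. For every $s<D$ and every $\nu$, the output $(\hat L,U)$ of $\mathrm{Bracket}(s,\nu)$ satisfies $\mathbb E\,\nu[V_{\tau_s}U-V_0\hat L]\le3\epsilon_s/4$.*

**Proof** We use downward induction on $s$. The hypothesis of Lemma 4 holds by induction if $s+1<D$, and because $\epsilon_D\ge1$ if $s+1=D$.

Let $x_k=\mathbb E\,\nu[VU-VL]$ after $k$ rounds, so that $x_0=1$. We substitute Lemma 3 into Lemma 4. Since $\rho\,\epsilon_sM/\tau_s=\Lambda$, we get

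$$x_{k+1}\le\lambda^M+(\Lambda+2)H\beta_s+\frac{\rho\,\epsilon_sH}{R}+\Lambda(x_k-x_{k+1}).$$

Each of the first three terms is at most $\epsilon_s/8$. Therefore

$$x_{k+1}-\frac{3\epsilon_s}8\le\frac{\Lambda}{1+\Lambda}\Big(x_k-\frac{3\epsilon_s}8\Big).$$

The choice of $K$ gives $x_K\le3\epsilon_s/8+\epsilon/8\le\epsilon_s/2$. By (4), we have $V_0\hat L\ge VL-\tau_s\log A-\epsilon_s/8\ge VL-\epsilon_s/4$, and the result follows. □

We can now show that the algorithm has accuracy $\epsilon$. Let $(\hat L,U)$ be the output of the corrected call $\mathrm{Bracket}(0,\mu)$, and let $\pi$ choose a minimizer of $U(i,\cdot)$ in each state. By Lemma 2, $\hat L\le\Gamma_0\hat L$, so $V_0\hat L\le J^*$. Also $U\ge\Gamma_0U$, and iterating this inequality along $\pi$ gives $J^\pi\le V_0U\le V_{\tau_0}U$. Proposition 5 then yields $\mathbb E\,\mu[J^\pi-J^*]\le3\epsilon/4$.

There are $(KM)^s$ calls at level $s$, so at most $4(KM)^D$ bands are computed. The actual and corrected algorithms therefore differ with probability at most $4(KM)^D\delta\le\epsilon/4$. Since $J^\pi-J^*\le1$, the actual algorithm has accuracy $\epsilon$.

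## 4 Verifying the Assumption

We now construct the regression routine. Let the data be $(i_l,u_l,Y_l)$ for $l=1,\dots,N$, and let $\gamma=\log(N/\delta)$. Each pair of indices $a,b$ with $u_a=u_b$ and $i_a\preceq i_b$ defines a block

$$B=\{l:\ u_l=u_a,\ i_a\preceq i_l\preceq i_b\}.$$

Let $\bar Y_B$ be the average response in the block. We define $F^-(i,u)$ as the maximum of $0$ and the numbers $\bar Y_B-\sqrt{\gamma/|B|}$ over the blocks with action $u$ and $i_b\preceq i$. We define $F^+(i,u)$ as the minimum of $1$ and the numbers $\bar Y_B+\sqrt{\gamma/|B|}$ over the blocks with action $u$ and $i\preceq i_a$. Both functions lie in $\mathcal M$.

We use the following theorem of Greene and Kleitman (1976). In a finite partially ordered set, the largest size of a union of $r$ antichains equals the minimum of $\sum_C\min\{|C|,r\}$ over all partitions of the set into chains $C$.

**Lemma 6** *In the setting of (A.3) with $N$ observations and $\delta\le1/2$, we have $F^-\le f\le F^+$ with probability at least $1-\delta$. For every integer $r\ge1$, both $\mathbb E\,\xi[(f-F^-)^+]$ and $\mathbb E\,\xi[(F^+-f)^+]$ are at most*

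$$\delta+\frac1r+6\sqrt{\frac{\gamma A\,w_r}{N}}.$$

**Proof** Condition on the sampled state-action pairs, and apply Hoeffding's inequality to each of the at most $N^2$ blocks. With probability at least $1-2N^2e^{-2\gamma}\ge1-\delta$, every $\bar Y_B$ is within $\sqrt{\gamma/|B|}$ of the average of $f$ over $B$. On this event, monotonicity of $f$ gives $F^-\le f\le F^+$.

Draw an independent pair $(i_0,u_0)\sim\xi$. By the Greene-Kleitman theorem, the set $\{i_0,\dots,i_N\}$ has a partition into chains with $\sum_C\min\{|C|,r\}\le w_r$. We choose this partition as a function of the set alone.

Divide $[0,1]$ into $r$ intervals of length $1/r$. Group the indices $0,\dots,N$ into cells according to the chain of $i_l$, the action $u_l$ and the interval containing $f(i_l,u_l)$. There are at most $Aw_r$ nonempty cells. Order each cell by state, breaking ties at random, and let $z$ be the number of indices that precede $0$ in its cell.

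If $z\ge1$, the first and last of these predecessors define a block with at least $z$ members. This block enters the definition of $F^-(i_0,u_0)$, and $f\ge f(i_0,u_0)-1/r$ on it. On the event above, we thus have

$$f(i_0,u_0)-F^-(i_0,u_0)\le\frac1r+2\sqrt{\frac{2\gamma}{z+1}}.$$

The inequality is trivial when $z=0$.

The indices $0,\dots,N$ are exchangeable. Writing $n_1,n_2,\dots$ for the cell sizes and using the Cauchy-Schwarz inequality, we get

$$\mathbb E\,\frac1{\sqrt{z+1}}=\frac1{N+1}\,\mathbb E\sum_k\sum_{y=1}^{n_k}\frac1{\sqrt y}\le\frac2{N+1}\,\mathbb E\sum_k\sqrt{n_k}\le2\sqrt{\frac{Aw_r}{N+1}}.$$

The complementary event contributes at most $\delta$. The argument for $F^+$ is symmetric. □

Consequently, (A.3) holds when $r_s=\lceil3/\beta_s\rceil$ and $N_s$ is the least positive integer with

$$N_s\ge324\,A\,w_{r_s}\,\beta_s^{-2}\log(N_s/\delta).$$

**Proof of Theorem 1** Accuracy was established in Section 3, so it remains to count samples and operations.

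Let $a_s$ bound the number of samples used by one draw from the input distribution of a call at level $s$. We can take $a_0=1$ and $a_{s+1}=R(a_s+M)$, so that $a_s+M\le(M+1)(R+1)^s$. The total number of samples is at most

$$KM(M+1)\sum_{s<D}\big[KM(R+1)\big]^sN_s.\tag{9}$$

The definitions give, for an absolute constant $C\ge2$,

$$KM(R+1)\le C\rho^2M^4\log A,\qquad KM(M+1)=\tilde O(\rho H^4),\qquad 1/\beta_s=\tilde O(\rho H^3)/(\rho^s\epsilon).$$

For (1), take $\rho=CM^4\log A$. Then $KM(R+1)\le\rho^3$ and $D=O(\log(2/\epsilon))$. Since $w_{r_s}\le r_sw$, we have $N_s=\tilde O(\rho^3H^9Aw/\epsilon^3)\,\rho^{-3s}$. Hence (9) is $\tilde O(\rho^4H^{13}Aw/\epsilon^3)$, which is (1).

For (2), take $\rho=\epsilon^{-1/D}$. We have $w_{r_s}\le w_{r_0}\le\tilde O(\rho H^3)\,w_{\lceil1/\epsilon\rceil}$, so $N_s=\tilde O(\rho^3H^9Aw_{\lceil1/\epsilon\rceil}/\epsilon^2)\,\rho^{-2s}$. Hence (9) is $\tilde O(\rho^4H^{13+4(D-1)}Aw_{\lceil1/\epsilon\rceil}/\epsilon^2)$, which is (2).

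Finally, $L$ is always a maximum of $0$ and functions of the form $y\,\mathbf 1\{i\succeq i',u=u'\}$, where $(i',u')$ is a sampled pair. It is thus stored with one number per sampled pair and evaluated by one scan. The same is true of $1-U$ with the order reversed. Each regression takes $O(N_s^3)$ operations. □

## 5 Lower Bounds and an Application

### 5.1 A lower bound for every partial order

The next proof combines the antichain construction of Han, Wang, Chatterjee and Samworth (2019) with the bandit argument of Auer, Cesa-Bianchi, Freund and Schapire (2002).

**Proposition 7** *For every partial order, every $\lambda$ and every $\epsilon\le1/16$, an algorithm with accuracy $\epsilon$ that uses at most $T$ samples has $T\ge10^{-6}A\,w_{\lceil1/\epsilon\rceil}/\epsilon^2$. This holds even if the algorithm may sample any state-action pair at will. In particular, no finite $T$ suffices if the width is infinite.*

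**Proof** Let $r=\lfloor1/(16\epsilon)\rfloor$ and $\Delta=1/(2r)$, and let $X$ be a finite union of $r$ antichains. Let $\mu$ and all transition distributions be uniform on $X$, so that (A.2) holds.

Independently for each $i\in X$, let $a_i=0$ with probability $1/2$, and otherwise let $a_i$ be uniform on the actions $\{1,\dots,A\}$. Let $h(i)$ be the largest size of a chain in $X$ that lies strictly below $i$. The cost is $1-\lambda$ times a Bernoulli variable with mean

$$\tfrac14+\Delta\big(h(i)+\mathbf 1\{i\in X,\ u\ne a_i\}\big)\in[\tfrac14,\tfrac34].$$

Assumption (A.1) holds because $h$ is increasing and $h(j)\ge h(i)+1$ whenever $i\in X$ and $i\prec j$.

Write $\mathbb E_{i,a}$ for expectation given $a_i=a$, and let $T_{ia}$ be the number of times that $(i,a)$ is sampled. The Kullback-Leibler divergence from the law of the experiment given $a_i=0$ to its law given $a_i=a$ is at most $\frac{16}3\Delta^2\,\mathbb E_{i,0}T_{ia}$. Moreover, $\mathbb E_{i,0}T_{ia}\le2\,\mathbb E\,T_{ia}$. By the inequalities of Pinsker and Jensen, the returned policy satisfies

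$$\frac1{A|X|}\sum_{i\in X}\sum_{a=1}^A\mathbb E_{i,a}\,\pi(a\,|\,i)\le\frac1A+\sqrt{\frac{16\Delta^2T}{3A|X|}}.\tag{10}$$

The expected suboptimality equals $\Delta/2$ times one minus the left side of (10). If $T\le A|X|r^2/25$, the right side is below $3/4$, so the suboptimality exceeds $\Delta/8\ge\epsilon$. Hence $T\ge Aw_rr^2/25$. The result follows from $32r\ge\lceil1/\epsilon\rceil$ and $w_{32r}\le32w_r$. □

Proposition 7 and (2) determine the minimax sample complexity for every partial order, up to horizon factors, logarithms and an arbitrarily small power of $1/\epsilon$. When $w_{\lceil1/\epsilon\rceil}$ is of order $w/\epsilon$, (1) removes that power.

### 5.2 A two-product batch service problem

Consider the grid $\{1,\dots,m\}^d$ with the componentwise order. It is a union of $m^{d-1}$ chains of length $m$. It is also a union of at most $dm$ antichains, on each of which the coordinate sum is constant. Therefore

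$$\min\{r,m\}\,m^{d-1}/d\ \le\ w_r\ \le\ \min\{r,m\}\,m^{d-1}.$$

For fixed $d$ and $\lambda$ and for $1/m\le\epsilon\le1/16$, the minimax sample complexity is thus $\tilde\Theta(A\,m^{d-1}/\epsilon^3)$. Monotonicity removes exactly one dimension of the state space. For $d=1$, there is no dependence on $m$ at all.

In the two-product problem of Kunnumkal and Topaloglu (2008), the state $(i,\kappa)$ records the numbers of waiting products. With service capacity $B$, running the station leaves $\big([i-B]^+,[\kappa-[B-i]^+]^+\big)$ products, which is increasing in $(i,\kappa)$. Adding the arrivals and truncating at $2B$ preserves the order, and the costs are increasing. Hence (A.1)-(A.2) hold for any arrival distribution. Our algorithm imposes both monotonicity properties at once. Its sample count is linear in $B$ up to logarithms, although there are $(2B+1)^2$ states.

### 5.3 Start states that change over time

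Lemma 3 charges every surprise to one fixed initial distribution. The next result shows that some such restriction is necessary. On the grid, we consider both the componentwise order and the *restricted order*, which compares two states componentwise only when their last coordinates agree. Both have width at most $m^{d-1}$.

**Proposition 8** *Fix $d\ge2$, let $n=m^d$ be sufficiently large and let $A=2$. Set $Z=n^{1-1/d^2}/\log^2n$ for the componentwise order and $Z=n/\log^2n$ for the restricted order. There are a constant $c_d>0$ and an integer $\ell\le\log_2n$ such that the following statements hold for every algorithm.*

1) *There are a deterministic problem satisfying (A.1)-(A.2) and a list of $T\ge c_dZ$ start states, fixed in advance, with $J^*=0$ at each of them. If episodes of $\ell+1$ periods start from these states in turn, then the expected number of episodes in which the algorithm pays the maximal cost $1-\lambda$ is at least $T/2$.*

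2) *There are a deterministic problem with increasing optimal Q-factors and a start state with $J^*=0$ such that, along a single trajectory, the expected number of times that the algorithm pays $1-\lambda$ is at least $c_dZ$.*

**Proof** See Section 7. □

With $\lambda=1-1/\log_2n$, each failed episode in the first part has discounted cost at least $1/(4\log_2n)$. At that horizon and accuracy, Theorem 1 needs only $n^{1-1/d}$ samples up to logarithms. For $d=2$, changing start states therefore raise the cost from about $n^{1/2}$ to at least about $n^{3/4}$. If only one coordinate is ordered, the cost rises to about $n$, which unstructured Q-learning already attains (Jin et al. 2018).

## 6 Conclusions

We showed that the sample complexity of a monotone Markov decision problem with a fixed initial distribution is governed by the antichains of the order. Bounded width is necessary and sufficient for a uniform sample bound. Up to the factors stated in Theorem 1, operating the system is as informative as having a simulator.

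Several questions remain. The powers of $H$ are large and we have not optimized them, so the algorithm is not proposed for practical use with the stated parameters. We do not know whether the factor $\epsilon^{-4/D}$ can be removed for every order, or whether the exponent $1-1/d^2$ is sharp. Finally, Theorem 1 uses (A.1)-(A.2), and we do not know whether monotonicity of the optimal Q-factors alone would suffice.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002), 'The nonstochastic multiarmed bandit problem', *SIAM Journal on Computing* **32**(1), 48–77.

Dann, C., Li, L., Wei, W. and Brunskill, E. (2019), 'Policy certificates: Towards accountable reinforcement learning', *International Conference on Machine Learning*.

Deng, H. and Zhang, C.-H. (2020), 'Isotonic regression in multi-dimensional spaces and graphs', *Annals of Statistics* **48**(6), 3672–3698.

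Driscoll, J. R., Sarnak, N., Sleator, D. D. and Tarjan, R. E. (1989), 'Making data structures persistent', *Journal of Computer and System Sciences* **38**(1), 86–124.

Geist, M., Scherrer, B. and Pietquin, O. (2019), 'A theory of regularized Markov decision processes', *International Conference on Machine Learning*.

Greene, C. and Kleitman, D. J. (1976), 'The structure of Sperner $k$-families', *Journal of Combinatorial Theory, Series A* **20**(1), 41–68.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019), 'Isotonic regression in general dimensions', *Annals of Statistics* **47**(5), 2440–2471.

Jiang, D. R. and Powell, W. B. (2015), 'An approximate dynamic programming algorithm for monotone value functions', *Operations Research* **63**(6), 1489–1511.

Jin, C., Allen-Zhu, Z., Bubeck, S. and Jordan, M. I. (2018), 'Is Q-learning provably efficient?', *Advances in Neural Information Processing Systems*.

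Jin, C., Liu, Q. and Miryoosefi, S. (2021), 'Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms', arXiv:2102.00815.

Kunnumkal, S. and Topaloglu, H. (2008), 'Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm', *INFORMS Journal on Computing* **20**(2), 288–301.

Liu, Q., Weisz, G., György, A., Jin, C. and Szepesvári, C. (2023), 'Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL', arXiv:2305.11032.

Moulin, A. and Neu, G. (2023), 'Optimistic planning by regularized dynamic programming', arXiv:2302.14004.

Mousavi, M. and Glynn, P. W. (2013), 'Shape-constrained estimation of value functions', arXiv:1312.7035.

Papadaki, K. and Powell, W. B. (2003), 'An adaptive dynamic programming algorithm for a stochastic multiproduct batch dispatch problem', *Naval Research Logistics* **50**(7), 742–769.

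Russo, D. and Van Roy, B. (2013), 'Eluder dimension and the sample complexity of optimistic exploration', *Advances in Neural Information Processing Systems*.

Warmuth, M. K., Glocer, K. A. and Vishwanathan, S. V. N. (2008), 'Entropy regularized LPBoost', *Algorithmic Learning Theory*.

Watkins, C. J. C. H. and Dayan, P. (1992), 'Q-learning', *Machine Learning* **8**, 279–292.

Xie, T., Foster, D. J., Bai, Y., Jiang, N. and Kakade, S. M. (2023), 'The role of coverage in online reinforcement learning', *International Conference on Learning Representations*.

Yang, F. and Barber, R. F. (2019), 'Contraction and uniform convergence of isotonic regression', *Electronic Journal of Statistics* **13**(1), 646–677.

## 7 Supplement

**Proof of Proposition 8** We first build a random problem on a union of mutually incomparable boxes, and then embed it in the grid.

Let $e=d$ for the componentwise order and $e=d-1$ for the restricted order. Let $P$ and $b$ be powers of two with $2\le P\le b$, and set

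$$p=\log_2P,\qquad W=Pb^{e-1},\qquad \ell=\log_2W.$$

A box is a copy of $\{0,\dots,eb\}^e$ with the componentwise order. A state consists of a box and a position in it. The actions are $0$ and $1$. We draw $\sigma_1,\dots,\sigma_P$ independently and uniformly from $\{0,1\}^\ell$. There will be $P$ phases, and $\sigma_t$ will be the only action sequence with zero cost in phase $t$.

*The boxes.* We use the path-copying device of persistent data structures (Driscoll, Sarnak, Sleator and Tarjan 1989). For a binary string $v$ of length at most $p$, let $\eta_t(v)$ be the largest $s<t$ such that $\sigma_s$ begins with $v$. If there is no such $s$, let $\eta_t(v)$ be the string $v$ itself.

For each $h\in\{0,\dots,\ell\}$, we create a box $(h,v)$ for every string $v$ of length $\min\{h,p\}$, and a box $(h,s)$ for every $s\in\{1,\dots,P\}$. The string associated with $(h,s)$ consists of the first $\min\{h,p\}$ symbols of $\sigma_s$. One further box contains a sink state. There are at most $2P(\ell+1)+1$ boxes.

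Consider action $u$ in a box at depth $h<\ell$ with associated string $v$. Let $v'=vu$ if $h<p$, and $v'=v$ otherwise. Box $(h,v)$ leads to $(h+1,v')$, and box $(h,s)$ leads to $(h+1,\eta_{s+1}(v'))$. All states at depth $\ell$ or in the sink box lead to the sink state.

*The positions.* The first $p$ steps leave the position unchanged. The remaining steps correspond to the pairs $(k,a)$ with $k\in\{2,\dots,e\}$ and $0\le a<\log_2b$. At such a step, action $0$ leaves the position unchanged. Action $1$ subtracts $2^a$ from coordinate $1$ and adds it to coordinate $k$, truncating each coordinate to its range. Each action thus defines an increasing map of the states, so (A.2) holds.

Phase $t$ starts in box $(0,\eta_t(\emptyset))$ at position $(eb-t,0,\dots,0)$. This state does not depend on the $\sigma$'s, and no truncation occurs along a path from it. If $\eta_t(v)=s$, then $\eta_t(v')=\eta_{s+1}(v')$, and if $\eta_t(v)=v$, then $\eta_t(v')=v'$. By induction, the box after $h$ steps is $(h,\eta_t(v))$, where $v$ lists the first $\min\{h,p\}$ actions.

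The final box therefore determines the first $p$ actions. The final position has coordinate sum $eb-t$ and determines the remaining actions. Let $z_t$ be the final state reached by $\sigma_t$ in phase $t$. By the definition of $\eta$, the box containing $z_t$ cannot be reached in any later phase.

*The costs.* A state at depth $\ell$ costs $1-\lambda$ unless it is $\preceq z_t$ for some $t$. All other costs are zero. Then (A.1) holds.

Suppose that a final state $y$ of phase $t'$ satisfies $y\preceq z_t$. Since $y$ and $z_t$ share a box, we have $t'\le t$. Comparing coordinate sums gives $t'\ge t$. Thus $t'=t$ and $y=z_t$. Hence $\sigma_t$ is the only sequence with zero cost in phase $t$, and $J^*=0$ at every start state.

*The lower bounds.* The observations before phase $t$ are independent of $\sigma_t$. During phase $t$, an attempt reveals about $\sigma_t$ only whether it equals the attempted sequence. The probability of a success within the first $x$ attempts is therefore at most $x/W$.

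For the first part, list each start state $W/2$ times in succession. Then $T=PW/2$, and every episode fails with probability at least $1/2$.

For the second part, we redirect the transitions out of the final states of each phase $t$. These sets of states are disjoint for different $t$, because their coordinate sums differ. The state $z_t$ now leads to the start of phase $t+1$, or to the sink if $t=P$. The other final states lead back to the start of phase $t$. Since $J^*$ vanishes at the sink and at all start states, the old Q-factors still solve the optimality equation, and they are increasing. The expected number of failures is at least

$$P\sum_{x=1}^W(1-x/W)=P(W-1)/2.$$

Both bounds hold on average over the $\sigma$'s, so each holds for some choice of them. In the second part, the redirection is performed after the embedding below.

*Embedding under the componentwise order.* Let $q=\lfloor m/(db+1)\rfloor$. The grid contains $q^d$ disjoint boxes indexed by $\{1,\dots,q\}^d$. Distinct boxes whose indices have the same sum are mutually incomparable, and some sum occurs at least $q^{d-1}/d$ times.

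Take $P=b$, and let $b$ be the largest power of two with $b^d\le c\,m^{d-1}/\log n$. For a sufficiently small $c>0$ depending on $d$, there are enough boxes. Moreover, $PW=b^{d+1}$ is at least a constant times $n^{1-1/d^2}/\log^2n$.

We extend each transition map $\varphi$ to the grid by sending $i$ to the componentwise maximum of $\varphi(y)$ over the embedded states $y\preceq i$. If there are no such states, $i$ is sent to the least state. We extend the costs in the same way, with default value zero. The extensions are increasing and agree with the original maps on the boxes.

*Embedding under the restricted order.* The grid consists of $m$ mutually incomparable copies of $\{1,\dots,m\}^{d-1}$. Let $b$ be the largest power of two with $eb+1\le m$, and let $P$ be the largest power of two that is at most $c\,m/\log n$. For sufficiently small $c$, we have $P\le b$, and each box can be placed in the bottom corner of its own copy.

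Any other state in such a copy behaves like its truncation to the box. Unused copies lead to the sink at zero cost. This preserves (A.1)-(A.2), and $PW=P^2b^{d-2}$ is at least a constant times $n/\log^2n$.

In both cases $W\le n$, so $\ell\le\log_2n$. □
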